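# The Minimax Regret of Online Spectral Learning on a Graph with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—A learner classifies the nodes of a graph one at a time and is told only whether each prediction is right. The probabilities of the $c$ classes lie in the span of $d$ Laplacian eigenvectors, and an adaptive adversary picks the nodes. Gu and Han gave an $O(cd\sqrt T\log T)$ regret bound for $T$ rounds of this problem, and general results on linear bandits lower it to $\tilde O(\min\{c^{3/4}\sqrt d,\,d\sqrt c\}\sqrt T)$. We determine the optimal rate for long horizons. First, we give a polynomial-time algorithm with regret $O(\sqrt{cdT\log T})$ at every horizon. Second, we give an algorithm for many classes whose leading term stops growing with $c$. Third, we prove matching lower bounds on unweighted graphs. For $d\ge3$ and $T\ge(cd)^4$, the minimax regret is
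$$\tilde\Theta\Big(\min\big\{c^{1/2}d^{1/2},\ c^{1/4}d^{3/4},\ d^{3/2}\big\}\sqrt T\Big).$$
If also $c\le d$, it is $\Theta(\sqrt{cdT\log T})$, including the logarithm.

**Keywords**—Online Node Classification; Graph Laplacian; Bandit Feedback; Adaptive Adversary; Minimax Regret

## I. INTRODUCTION

In multi-class classification with *bandit feedback* [14], a wrong prediction rules out one class and reveals nothing else. Crammer and Gentile [7] studied this problem with linear class probabilities and adaptively chosen instances. Gu and Han [12] carried the model to graphs, using Laplacian eigenvectors as features. Their main theorem gives the algorithm OSLG Bandit a regret of order $\sqrt T(\mu\Phi+cd\log T)$, where $\Phi$ is a cut size and $\mu$ is a regularization parameter.

The problem is a linear contextual bandit with $c$ actions in dimension $cd$, and the best available bounds come from that literature. One confidence ellipsoid per class [1] gives $\tilde O(d\sqrt{cT})$, and SquareCB [11] gives $\tilde O(c\sqrt{dT})$. Jin [13] recently settled the general problem with Gaussian noise. His rate becomes $\tilde O(c^{3/4}\sqrt{dT})$ here, and his algorithm takes exponential time. The rate $\tilde O(\sqrt{cdT})$ is known when the nodes are fixed in advance [5], [15], but Jin's lower bound rules it out for general adaptive action sets. Any further progress must therefore use more structure. We use the fact that the mean rewards form a probability vector. Erez et al. [8], [9] exploit this fact in other settings, namely PAC learning and regret against a finite class.

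Our first algorithm, *Tilted Spectral Learning* (TSL), attains $O(\sqrt{cdT\log T})$ against adaptive adversaries in polynomial time. Its main ingredient is a modified Bayesian update that controls the cumulative $\chi^2$ error instead of the Kullback–Leibler error. The cut size enters at most through the logarithm.

Our second algorithm, *Repaired Spectral Learning* (RSL), improves the leading term when $c>d$. We then prove lower bounds that yield the following picture for $T\ge(cd)^4$.

| Classes | Previous bound | Minimax regret |
|---|---|---|
| $c\le d$ | $\tilde O(c^{3/4}\sqrt{dT})$ | $\Theta(\sqrt{cdT\log T})$ |
| $d\le c\le d^3$ | $\tilde O(\min\{c^{3/4}\sqrt d,d\sqrt c\}\sqrt T)$ | $\tilde\Theta(c^{1/4}d^{3/4}\sqrt T)$ |
| $c\ge d^3$ | $\tilde O(d\sqrt{cT})$ | $\tilde\Theta(d^{3/2}\sqrt T)$ |

The first and last rates are attained in polynomial time. Our algorithm for the middle one is not efficient.

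### A. Notation and Organization

We write $\|x\|$ for the Euclidean norm, $\|x\|_H^2=x^\top Hx$ and $u_+=\max\{u,0\}$. The standard basis vectors are $e_i$. The letter $C$ denotes an absolute constant that may change between occurrences, and a tilde hides logarithmic factors. Throughout, $c\ge2$ and
$$\Gamma^*=\min\{c,\sqrt{cd},d^2\}.$$
We use Ville's inequality in the following form. If $\mathbb E[e^{X_t}\mid\text{past}]\le1$ for every $t$, then with probability at least $1-e^{-u}$ all partial sums of the $X_t$ are at most $u$.

Section II sets up the model and analyzes TSL. Section III treats RSL. Section IV contains the lower bounds and the minimax rate, and Section V concludes.

## II. TILTED SPECTRAL LEARNING ON A GRAPH

This section describes the label model and then gives an efficient algorithm for it.

### A. The Spectral Label Model

Let $G=(V,E)$ be a known connected graph. Let $\mathcal F_d$ be the span of the Laplacian eigenvectors with the $d$ smallest eigenvalues. Fix a basis of $\mathcal F_d$ whose first element is the constant function $1$, and let $x_v\in\mathbb R^d$ list the values of this basis at node $v$. There are unknown vectors $\Theta=(\theta_1,\dots,\theta_c)$ such that
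$$p_k(v)=\theta_k^\top x_v,\qquad k=1,\dots,c,$$
is a probability vector for every $v$ in a set $V_0\subseteq V$. The learner need not know $V_0$. It knows a number $\rho\ge1$ that bounds every $\|x_v\|$ and $\|\theta_k\|$.

In round $t$, an adversary who knows $\Theta$ and the entire past presents a node of $V_0$. We write $x_t$ for its features and $p_{t,k}$ for its class probabilities. The learner predicts $\hat y_t$, the label $y_t$ is drawn independently from $p_t$, and the learner observes $o_t=\mathbf 1\{\hat y_t=y_t\}$. The regret against the Bayes classifier is
$$R_T=\sum_{t=1}^T\Big(\max_kp_{t,k}-p_{t,\hat y_t}\Big).$$

This contains the model of [12]. There $p_k(v)=(1+u_k^\top m_v)/2$, where $m_v$ consists of scaled nonconstant eigenvectors and $\|m_v\|\le B$. The cut-size term corresponds to the Laplacian energy $\Phi=\sum_k\|u_k\|^2$. Taking $x_v=(1,m_v/B)$ permits $\rho=2+B\sqrt\Phi$, and our bounds depend on $\rho$ only logarithmically.

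If $V_0=V$, the cut size can be removed altogether by a barycentric spanner [3]. Choose nodes $v_1,\dots,v_d$ that maximize $|\det(x_{v_1},\dots,x_{v_d})|$, and define $a_i\in\mathcal F_d$ by $a_i(v_j)=\mathbf 1\{i=j\}$. Cramer's rule gives $|a_i|\le1$. Moreover,
$$p_k=p_k(v_1)+\sum_{i\ge2}\big(p_k(v_i)-p_k(v_1)\big)a_i .$$
So the basis $(1,a_2,\dots,a_d)$ permits $\rho=\sqrt d$.

### B. Algorithm

Both algorithms use a weighted form of inverse gap weighting [2], [11]. Related prediction-dependent weights appear in [8], [10]. Take scores $s_k$, weights $\alpha_k>0$ with $\sum_k\alpha_k\le1$, and $\epsilon>0$. Let $j$ maximize the score and put $\Delta_k=s_j-s_k$. The distribution $\pi=\mathrm{IGW}(s,\alpha,\epsilon)$ has
$$\pi_k=\frac{\epsilon\alpha_k}{\epsilon+\Delta_k}\qquad(k\ne j)$$
and gives the remaining mass to $j$.

Let $K_t$ be the convex set of all $W=(w_1,\dots,w_c)\in\mathbb R^{cd}$ such that
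$$\|w_k\|\le\rho,\qquad w_k^\top x_s\ge0,\qquad \sum_kw_k^\top x_s\le1\qquad(k\le c,\ s\le t).$$
It contains $\Theta$. Define the smoothed probabilities
$$q_{t,k}(W)=\frac{w_k^\top x_t+1/c}{3}.$$
On $K_t$ they lie in $[\frac1{3c},\frac{c+1}{3c}]$ and sum to at most $2/3$. Finally, put
$$\phi(z)=z^{1/4}e^{(z-1)/50},\qquad N_t=cd\log(8c\rho^2t)+c\log(4/\delta).$$

**Algorithm 1** Tilted Spectral Learning (TSL)

*Input:* $\rho$ and $\delta\in(0,1)$. *Initialize:* $F_0\equiv1$. For $t=1,2,\dots$:

1. Receive $x_t$. Let $\bar W_t$ be the mean of the density proportional to $F_{t-1}$ on $K_t$.
2. Compute $\hat W_t\in K_t$ such that $\hat q_t=q_t(\hat W_t)$ is within $(ct)^{-2}$ of $q_t(\bar W_t)$ in each coordinate. This accuracy may fail with probability $\delta/(8t^2)$.
3. Draw $\hat y_t$ from $\pi_t=\mathrm{IGW}(\hat q_t,\hat q_t,\epsilon_t)$, where $\epsilon_t=\sqrt{N_t/t}$.
4. Observe $o_t$ and draw $o_t'\sim\mathrm{Bernoulli}((o_t+1/c)/3)$.
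5. Let $\ell_t(W)=q_{t,\hat y_t}(W)$ if $o_t'=1$, and $\ell_t(W)=1-q_{t,\hat y_t}(W)$ otherwise. Set
$$F_t(W)=F_{t-1}(W)\,\phi\big(\ell_t(W)/\ell_t(\hat W_t)\big).$$

The choice $\phi(z)=z$ would be Bayes' rule. Our exponential factor rewards a parameter much more strongly for predicting an outcome that the learner thought unlikely. Its logarithm is affine in $W$, so $F_t$ remains log-concave.

The set $K_t$ lies in a ball of radius $\rho\sqrt c$. It contains the product $\mathcal B$ of $c$ balls of radius $1/(4c\rho)$ centered at $e_1/(2c)$. Also $|\log F_{t-1}|\le Cct$ on $K_t$. Step 2 can therefore be carried out by averaging polynomially many draws from a log-concave sampler [16]. Round $t$ takes time polynomial in $c$, $d$, $t$, $\log\rho$ and $\log(1/\delta)$.

### C. Theoretical Analysis

**Theorem 1 (Regret Bound of TSL)** *With probability at least $1-\delta$, simultaneously for all $T$, Algorithm 1 satisfies*
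$$R_T\le C\sqrt{cT\big(d\log(8c\rho^2T)+\log(4/\delta)\big)}.$$

We need two lemmas. The first reduces regret to estimation error.

**Lemma 1** *If $\pi=\mathrm{IGW}(s,\alpha,\epsilon)$, then for all real numbers $p_k$,*
$$\max_kp_k-\sum_k\pi_kp_k\le3\epsilon+\frac1{4\epsilon}\sum_k\pi_k\left[\frac{(p_k-s_k)_+^2}{\alpha_k}+(s_k-p_k)_+^2\right].$$

*Proof.* Let $i$ maximize $p$. The left side equals
$$(p_i-s_i-\Delta_i)+\sum_k\pi_k\Delta_k+\sum_k\pi_k(s_k-p_k).$$
The middle sum is at most $\epsilon$. We have $\pi_i\ge\epsilon\alpha_i/(\epsilon+\Delta_i)$, also when $i=j$. Now apply $u\le a+u_+^2/(4a)$ to $p_i-s_i$ with $a=\epsilon+\Delta_i$, and to each $s_k-p_k$ with $a=\epsilon$. ∎

The second lemma shows that the exponential factor costs nothing in normalization.

**Lemma 2** *If $Z\ge0$ has a log-concave law and $\mathbb EZ=1$, then $\mathbb E\phi(Z)\le1$.*

*Proof.* Let $a=\mathbb E|Z-1|\le2$. By Cauchy–Schwarz,
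$$a^2\le\mathbb E(\sqrt Z-1)^2\,\mathbb E(\sqrt Z+1)^2\le8(1-\mathbb E\sqrt Z).$$
Every log-concave $X$ satisfies $(\mathbb E|X|^j)^{1/j}\le2j\,\mathbb E|X|$ for integers $j\ge1$ [17]. Since $j!\ge(j/e)^j$ and $2ea/25\le1/2$,
$$\mathbb Ee^{(Z-1)/25}\le1+\sum_{j\ge2}\Big(\frac{2ea}{25}\Big)^j\le1+\frac{a^2}8.$$
A second use of Cauchy–Schwarz gives $(\mathbb E\phi(Z))^2\le(1-a^2/8)(1+a^2/8)\le1$. ∎

*Proof of Theorem 1.* With probability at least $1-\delta/4$, Step 2 is accurate in every round.

*A pathwise inequality.* Fix $t$ and the outcome $(\hat y_t,o_t')$. Under the density of Step 1, the variable $Z=\ell_t(W)/\ell_t(\bar W_t)$ is log-concave, has mean one, and lies in $[0,c+1]$. On the accuracy event,
$$\ell_t(W)/\ell_t(\hat W_t)\le(1+u)Z,\qquad u=3/(ct^2).$$
The function $\phi$ is increasing, and
$$\phi((1+u)Z)\le\phi(Z)e^{u/4+u(c+1)/50}\le\phi(Z)e^{1/(2t^2)}.$$
Lemma 2 and $K_t\subseteq K_{t-1}$ now give, by induction,
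$$\int_{K_t}F_t\le e\cdot\mathrm{vol}(K_0).\tag{1}$$

We bound this integral from below by the shrinking argument used for universal portfolios [4], [6]. Put $z_s=\ell_s(\Theta)/\ell_s(\hat W_s)$ and $\gamma=1/(2t)$. The set $(1-\gamma)\Theta+\gamma\mathcal B$ lies in $K_t$ and has volume $(8c\rho^2t)^{-cd}\,\mathrm{vol}(K_0)$. On this set, $F_t\ge\prod_{s\le t}\phi((1-\gamma)z_s)$. Comparison with (1) gives
$$\frac14\sum_{s\le t}\log z_s+\frac{1-\gamma}{50}\sum_{s\le t}(z_s-1)\le cd\log(8c\rho^2t)+2.\tag{2}$$

*The $\chi^2$ error.* Let $\mathbb E_s$ condition on everything before $\hat y_s$ is drawn. Given $\hat y_s=k$, the bit $o_s'$ has mean $q_{s,k}(\Theta)$. Direct calculation gives $\mathbb E_s[1/z_s]=1$ and
$$\mathbb E_s[z_s-1]=\chi_s:=\sum_k\pi_{s,k}\frac{(q_{s,k}(\Theta)-\hat q_{s,k})^2}{\hat q_{s,k}(1-\hat q_{s,k})}.$$
Since $z_s$ is a likelihood ratio bounded by $c+1$, we also have $\mathbb E_s(z_s-1)^2\le(c+1)\chi_s$. Let $\nu=1/(2c+2)$. The inequality $e^u\le1+u+u^2$ for $u\le1$ yields
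$$\mathbb E_se^{-\nu(z_s-1)}\le e^{-\nu\chi_s/2}.$$
Apply Ville's inequality twice. With probability at least $1-\delta/2$, for all $t$,
$$\sum_{s\le t}\log z_s\ge-\log\frac4\delta,\qquad\sum_{s\le t}\chi_s\le2\sum_{s\le t}(z_s-1)+4(c+1)\log\frac4\delta.$$
Together with (2), this proves $\sum_{s\le t}\chi_s\le CN_t$.

*The regret.* Gaps in $p_t$ are three times the gaps in $q_t(\Theta)$. By Lemma 1, the conditional expected regret of round $t$ is at most $9\epsilon_t+3\chi_t/(4\epsilon_t)$. The sequence $\epsilon_t$ is nonincreasing, so these terms sum to at most $C\sqrt{TN_T}$. Azuma's inequality, with failure probability $\delta/(8T^2)$ for each $T$, shows that $R_T$ exceeds this sum by at most $\sqrt{2T\log(8T^2/\delta)}\le C\sqrt{TN_T}$. The failure probabilities total at most $\delta$. ∎

## III. SPECTRAL LEARNING ON A GRAPH WITH MANY CLASSES

When $c$ is much larger than $d$, most classes must be unlikely at every node. Let $\bar p_k=\max_{v\in V_0}p_k(v)$. From the vectors $\{x_v:v\in V_0\}$, choose a basis $x_{v_1},\dots,x_{v_r}$ of their span with maximal volume. Every such $x_v$ is a combination of this basis with coefficients in $[-1,1]$. As the probabilities are nonnegative, $\bar p_k\le\sum_ip_k(v_i)$. Summing over $k$ gives
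$$\sum_k\bar p_k\le d.\tag{3}$$
We measure the effective number of classes by
$$\Gamma=\sum_k\gamma_k,\qquad\gamma_k=\min\{\sqrt{\bar p_k},\,d\bar p_k\}.$$
By (3) and Cauchy–Schwarz, $\Gamma\le\Gamma^*$. Also $\Gamma\ge\sum_k\bar p_k\ge1$. The algorithm below adapts to $\Gamma$ without knowing it.

### A. Algorithm

RSL first screens the classes by a weighted ridge regression. The weights account for both variance and uncertainty, as in [20]. If the largest class probability is about $\lambda$, only $O(1/\lambda)$ classes survive.

For each survivor, RSL considers all ways of occasionally correcting the ridge estimate. These *repair sequences* are due to Jin [13]. We scale the repairs to the level $\lambda$ and combine them separately for each class by defensive forecasting [19].

Let $\Lambda=\log(8c\rho^4T/\delta)$ and $\beta=11d\Lambda$. Let $\mathcal J$ be the set of integer sequences $j=(j_1,\dots,j_T)$ with $|j_t|\le\beta$. The zero sequence is denoted by $0$.

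**Algorithm 2** Repaired Spectral Learning (RSL)

*Input:* $\rho,T,\delta$. *Initialize:* $H_k=\rho^{-2}I$, $\bar\lambda_k=0$, $w_k^j=0$ and $a_k^j=(3T)^{-\|j\|_1}$ for all $k$ and all $j\in\mathcal J$. For $t=1,\dots,T$:

1. Receive $x_t$ and compute
$$\sigma_k=\|x_t\|_{H_k^{-1}},\quad U_k=x_t^\top w_k^0+2\sqrt\beta\sigma_k,\quad\lambda=\max_kU_k,\quad A=\{k:U_k\ge\lambda/2\}.$$
2. Follow the first rule that applies.
   - **(a)** If some $k\in A$ has $12\sqrt\beta\sigma_k>\lambda$, predict it.
   - **(b)** If $\lambda\le d^{-2}$, predict a maximizer of $U_k$.
   - **(c)** Otherwise, for each $k\in A$, compute $(f_k,\tau_k)$ as below and set $\bar\lambda_k\leftarrow\max\{\bar\lambda_k,\lambda\}$. Let $\Gamma_t=\sum_{k=1}^c\bar\lambda_k^{1/2}$. Predict by IGW on $A$ with scores $f_k+2\tau_k$, weights $1/|A|$ and $\epsilon_t=\Lambda\sqrt{d\Gamma_t/T}$.
3. Observe $o_t$. For $k=\hat y_t$, set $H_k\leftarrow H_k+x_tx_t^\top/\lambda$. Then, for all $j$, set
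$$w_k^j\leftarrow w_k^j+H_k^{-1}x_t(o_t-x_t^\top w_k^j)/\lambda.$$
In case (c), also multiply $a_k^j$ by $1+g_k^j(f_k)(o_t-f_k)/(8\lambda)$.

*Forecast for class $k$.* Put $\tau_k=\lambda^{-1/4}\sigma_k$ and apply the repairs
$$w_k^j\leftarrow w_k^j+j_t\tau_kH_k^{-1}x_t/\sigma_k^2 .$$
Let $z_k^j$ be $x_t^\top w_k^j$ clipped to $[0,\min\{1,\lambda\}]$, and define
$$g_k^j(f)=\mathrm{sign}(z_k^j-f)\,\big(|z_k^j-f|-\tau_k\big)_+.$$
Choose $f_k$ in the same interval so that $\sum_ja_k^jg_k^j(f_k)=0$.

Such an $f_k$ exists because the sum is continuous, nonnegative at the left endpoint and nonpositive at the right one. If ever $\lambda<1/c$, the algorithm predicts arbitrarily from then on. We will see that this happens only on a failure event.

### B. Theoretical Analysis

**Theorem 2 (Regret Bound of RSL)** *With probability at least $1-\delta$, Algorithm 2 satisfies*
$$R_T\le C\Lambda\sqrt{d\,\Gamma\,T}+Ccd^2\Lambda^2.$$

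We add a subscript $t$ to the quantities of round $t$ when needed. For each class $k$ we follow two vectors. One is $w_k^0$. The other, $w_k^*$, uses the *correct repairs*. In a round of type (c) with $k\in A$, its repair $j_t^*$ is $(p_{t,k}-x_t^\top w_k^*)/\tau_k$ rounded toward zero. In other rounds $j_t^*=0$. This choice is determined before $\hat y_t$ is drawn.

The *potential* of a vector $w$ of class $k$ is $\|w-\theta_k\|_{H_k}^2$. Call round $t$ *regular* if all $2c$ potentials are at most $\beta$ at the start of each of the rounds $1,\dots,t$. In a regular round, Cauchy–Schwarz gives
$$p_{t,k}+\sqrt\beta\sigma_k\le U_k\le p_{t,k}+3\sqrt\beta\sigma_k.\tag{4}$$
In particular, $\lambda\ge\max_kp_{t,k}\ge1/c$. If the round has type (b) or (c), then $U_k-p_{t,k}\le\lambda/4$ on $A$. Hence $\max_kp_{t,k}\ge3\lambda/4$, the Bayes class lies in $A$, and
$$\lambda\le4/3,\qquad\lambda/4\le p_{t,k}\le\lambda\quad(k\in A),\qquad|A|\le4/\lambda.\tag{5}$$
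Also $|j_t^*|\le\sqrt\beta\lambda^{1/4}\le\beta$, so the correct repairs are among those that the algorithm maintains.

Let $h_t=\sigma_{t,\hat y_t}^2/\lambda_t$. Each update multiplies the determinant of $H_{\hat y_t}$ by $1+h_t$. Thus, summing over regular rounds,
$$\sum_{t:\hat y_t=k}\min\{1,h_t\}\le2\sum_{t:\hat y_t=k}\log(1+h_t)\le2d\log(1+c\rho^4T)\le2d\Lambda.\tag{6}$$
In each use of Ville's inequality below, the increments are set to zero in rounds that are not regular.

**Lemma 3** *With probability at least $1-2ce^{-\Lambda}$, all rounds are regular, and the correct repairs of each class $k$ satisfy $\sum_{s\le t}|j_s^*|\le\beta\bar\lambda_{t,k}^{1/2}$ for all $t$.*

*Proof.* Consider Step 3 for either vector $w$ of the predicted class $k$ in a regular round. Put $\xi=o_t-p_{t,k}$, $r=x_t^\top w-p_{t,k}$ and $h=h_t$. Expanding the square shows that the potential changes by
$$Y=\frac1\lambda\Big(\xi^2-\frac{(\xi-r)^2}{1+h}\Big)=\frac{Y_1+Y_2-r^2/\lambda}{1+h},\qquad Y_1=\frac{h\xi^2}\lambda,\quad Y_2=\frac{2\xi r}\lambda.$$

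A correct repair moves the prediction by $u=j_t^*\tau_k$ toward $p_{t,k}$ without passing it. It therefore lowers the potential by at least $u^2/\sigma_k^2=(j_t^*)^2/\sqrt\lambda$. So the potential is still at most $\beta$ when Step 3 begins, and (4) gives $|r|\le\sqrt\beta\sigma_k\le\lambda$.

It follows that $0\le Y_1\le1$ and $|Y_2|\le2$. Conditionally on the past and on $\hat y_t$, we have $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\lambda$. Hence
$$\mathbb EY_1^2\le\mathbb EY_1\le h,\qquad\mathbb EY_2=0,\qquad\mathbb EY_2^2\le4r^2/\lambda.$$
Using $e^u\le1+u+u^2$ again,
$$\mathbb E\exp\frac{Y_1+Y_2}{8(1+h)}\le\exp\frac{5h/32+r^2/(8\lambda)}{1+h}.$$
Since $h/(1+h)\le\log(1+h)$, we obtain $\mathbb Ee^{Y/8}\le(1+h)^{1/4}$.

By Ville's inequality and (6), all partial sums of $Y$ are at most $2d\Lambda+8\Lambda\le\beta-1$, except with probability $e^{-\Lambda}$. Take a union bound over the $2c$ vectors. The initial potentials are at most $1$, so by induction every round is regular. Potentials are nonnegative, so $\sum_{s\le t}(j_s^*)^2/\sqrt{\lambda_s}\le\beta$. The claim follows because the $j_s^*$ are integers and $\lambda_s\le\bar\lambda_{t,k}$ whenever $j_s^*\ne0$. ∎

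Let $g_{t,k}$ denote $g_k^j(f_k)$ for the correct repairs. After a correct repair, $|z_k^j-p_{t,k}|\le\tau_k$. Therefore
$$g_{t,k}(p_{t,k}-f_k)\ge g_{t,k}^2,\qquad|p_{t,k}-f_k|\le|g_{t,k}|+2\tau_k.\tag{7}$$

**Lemma 4** *Except on a further event of probability $ce^{-\Lambda}$, for all $k$ and $t$,*
$$\sum_{s\le t\text{ of type (c)},\ \hat y_s=k}g_{s,k}^2/\lambda_s\le Cd\Lambda^2\bar\lambda_{t,k}^{1/2}.$$

*Proof.* Every weight multiplier lies in $[7/8,9/8]$, so the weights stay positive. By the choice of $f_k$, their sum $\sum_ja_k^j$ never changes. Initially it is at most $(1+2/(3T-1))^T\le e$.

Write $1+X_s$ for the multiplier of the correct repairs. Considering the sequence $(j_1^*,\dots,j_t^*,0,\dots,0)$ gives
$$\sum_{s\le t}\log(1+X_s)\le1+\log(3T)\sum_{s\le t}|j_s^*|.$$
By (7), $\mathbb EX_s\ge g_{s,k}^2/(8\lambda_s)$. Since $\mathbb E(o_s-f_k)^2\le2\lambda_s$, we also have $\mathbb EX_s^2\le g_{s,k}^2/(32\lambda_s)$. Thus
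$$\mathbb E(1+X_s)^{-1}\le1-\mathbb EX_s+2\mathbb EX_s^2\le\exp\big(-g_{s,k}^2/(16\lambda_s)\big).$$
Ville's inequality and Lemma 3 bound the sum in the statement by $16(1+\Lambda+\beta\Lambda\bar\lambda_{t,k}^{1/2})$. If the sum is nonempty, then $d\bar\lambda_{t,k}^{1/2}\ge1$, and the claim follows. ∎

*Proof of Theorem 2.* We work on the events of Lemmas 3 and 4 and treat each type of round in turn.

*Type (a).* Here $h_t>\lambda_t/(144\beta)$, so the regret is at most $\min\{1,\lambda_t\}\le144\beta\min\{1,h_t\}$. By (6), the total is at most $Ccd^2\Lambda^2$. In all other rounds, $h_t\le\lambda_t/(144\beta)\le1$.

*Type (b).* By (4), the regret is at most $3\sqrt{\beta\lambda_th_t}$. For $k=\hat y_t$, (5) gives $\lambda_t\le\min\{4\bar p_k,d^{-2}\}\le4\gamma_k/d$. Cauchy–Schwarz and (6) bound the total by $3\sqrt{8\beta\Lambda\Gamma T}\le C\Lambda\sqrt{d\Gamma T}$.

*Type (c).* By (7), the score $s_k=f_k+2\tau_k$ satisfies
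$$(p_{t,k}-s_k)_+\le|g_{t,k}|,\qquad(s_k-p_{t,k})_+\le|g_{t,k}|+4\tau_k.$$
By Lemma 1 and (5), the conditional expected regret is at most $3\epsilon_t+E_t/(4\epsilon_t)$, where
$$E_t=\sum_{k\in A}\pi_{t,k}\,\zeta_{t,k},\qquad\zeta_{t,k}=7g_{t,k}^2/\lambda_t+32\tau_{t,k}^2\le10.$$
The remaining sums run over rounds of type (c). For the predicted class, $\tau_{t,k}^2=\sqrt{\lambda_t}\,h_t$. Lemma 4 and (6) therefore give $\sum_{s\le t}\zeta_{s,\hat y_s}\le Cd\Lambda^2\Gamma_t$.

Any $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. So, except with probability $e^{-\Lambda}$, every round $t$ of type (c) has
$$S_t:=\sum_{s\le t}E_s\le2\sum_{s\le t}\zeta_{s,\hat y_s}+20\Lambda\le Cd\Lambda^2\Gamma_t=CT\epsilon_t^2 .$$
Here we used $d\Gamma_t\ge1$.

If $\bar\lambda_k>0$, then $d^{-2}<\bar\lambda_k\le4\bar p_k$, and so $\bar\lambda_k^{1/2}\le4\gamma_k$. Hence $\Gamma_t\le4\Gamma$ and $\sum_t\epsilon_t\le2\Lambda\sqrt{d\Gamma T}$. Omitting terms with $E_t=0$,
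$$\sum_t\frac{E_t}{\epsilon_t}\le C\sqrt T\sum_t\frac{E_t}{\sqrt{S_t}}\le C\sqrt{T\max_tS_t}\le C\Lambda\sqrt{d\Gamma T}.$$
Azuma's inequality adds at most $\sqrt{2T\Lambda}$, except with probability $e^{-\Lambda}$. The total failure probability is at most $(3c+2)e^{-\Lambda}\le\delta$. ∎

RSL takes exponential time because it enumerates $\mathcal J$. If rule (b) is also used in place of rule (c), only the vectors $w_k^0$ are needed and a round takes $O(cd^2)$ time. The argument for type (b), now with $\lambda_t\le4\bar p_k$ and (3), bounds the regret of this variant by $C\Lambda d^{3/2}\sqrt T+Ccd^2\Lambda^2$.

## IV. LOWER BOUNDS

We now show that the rates above are optimal. In both theorems the graph is connected and unweighted, $V_0=V$, and no node is presented twice. Auxiliary symbols are defined afresh in this section.

### A. The Hard Graphs

**Lemma 5** *Let $X\subset\mathbb Q^{d'}$ be finite, with $|X|\ge2$ and $d'\le d$. Suppose that some linear function equals $1$ on $X$. For every $T$ there is a connected unweighted graph whose nodes are partitioned into sets $V_x$, $x\in X$, of size at least $T$, with the following property. For every $\theta$, the function equal to $\theta^\top x$ on each $V_x$ belongs to $\mathcal F_d$.*

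*Proof.* Let $N=|X|$. Let $P$ be the orthogonal projector of $\mathbb R^X$ onto the linear functions with zero sum. Its entries are rational. Its off-diagonal entries lie in $[-1/2,1/2]$, because $2P-I$ is orthogonal.

Choose a positive integer $a$ such that $aP$ is integral. Then $L_0=a(NI-\mathbf 1\mathbf 1^\top-P)$ is a Laplacian with positive integer edge weights $a(1+P_{xx'})$. It has eigenvalue $0$ on the constants, $a(N-1)$ on the range of $P$, and $aN$ on the remaining subspace.

Replace each $x$ by a clique $V_x$ of size $q>\max\{aN,T,d\}$. Join $V_x$ and $V_{x'}$ by an $a(1+P_{xx'})$-regular bipartite graph. The new Laplacian acts as $L_0$ on functions that are constant on each clique. On their orthogonal complement, the clique edges alone force all eigenvalues to be at least $q$. So the linear functions span the eigenspaces of the smallest eigenvalues, and their dimension is at most $d$. ∎

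It therefore suffices to specify $X$. To present a point $x$, the adversary presents the next unused node of $V_x$.

Both constructions use $g$ *groups* of $m$ *pairs* of classes $(i,k,\pm)$, where $2gm\le c$. Any remaining classes have probability zero. Points have the form $x=(e_i,z)$ with $e_i\in\mathbb R^g$, and
$$p_{(i',k,\pm)}(x)=\frac{\mathbf 1\{i'=i\}}{4m}+\frac1{4gm}\pm\psi_{i',k}(z).\tag{8}$$
Here the $\psi_{i',k}$ are linear and bounded in absolute value by $1/(8gm)$ on $X$. Thus (8) is a probability vector that is linear in $x$.

At the point $(e_i,z)$, call the classes of group $i$ *home* classes and those of other groups *foreign*. We use two facts.

- **(F1)** Predicting any class that is not a home class costs regret at least $1/(8m)$.
- **(F2)** Suppose two admissible values of $\psi$ differ by $\Delta$. The KL divergence between the two laws of the feedback bit is at most $8m\Delta^2$ for a home class, and at most $16gm\Delta^2$ for a foreign class.

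The first is immediate from (8). The second follows from $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$ for Bernoulli laws.

Each construction has $S$ phases of length $\ell=\lfloor T/S\rfloor$. Leftover rounds are arbitrary. We put
$$\eta=1/2400,\qquad\epsilon=\sqrt{\eta/\ell}.$$
We draw the parameters at random and prove
$$\mathbb ER_T\ge\epsilon\ell S/4\ge\sqrt{ST}/C.\tag{9}$$
Some fixed parameters then satisfy the same bound. By conditioning on its random seed, we may assume that the learner is deterministic. We may also assume $\mathbb ER_T\le\epsilon\ell S$, since otherwise (9) already holds. By (F1),
$$\mathbb E[\text{number of foreign predictions}]\le8m\epsilon\ell S.\tag{10}$$

### B. Few Classes

The first adversary tests the digits of each parameter one at a time. This multiscale device comes from Li, Wang and Zhou [15].

**Theorem 3 (Lower Bound for a Fixed Sequence)** *Let $d\ge3$ and $T\ge(cd)^4$. There is a graph on which every learner has*
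$$\mathbb ER_T\ge\frac1C\sqrt{\min\{c,d\}\,d\,T\log T}$$
*for some class probabilities and some node sequence fixed in advance.*

*Proof.* Take $m=1$ and
$$h=\Big\lfloor\frac{d-1}2\Big\rfloor,\quad g=\min\Big\{\Big\lfloor\frac c2\Big\rfloor,h\Big\},\quad r=\max\Big\{1,\Big\lfloor\frac{\log_2T}{20}\Big\rfloor\Big\},\quad S=ghr.$$
Let $X$ consist of the points $(e_i,4^je_l,y)\in\mathbb R^{g+h+1}$, where $1\le j\le r$ and $y$ is an integer with $|y|\le4^r$. Draw independent uniform signs $\omega_{i,l,j}$ and put
$$\psi_i(u,y)=\epsilon\Big(\sum_{l=1}^hu_l\sum_{j=1}^r4^{-j}\omega_{i,l,j}-y\Big).$$
We have $g^3h\le T^{3/4}$ and $r16^r\le4T^{1/4}$. It follows that $S\le T$ and $\epsilon^2\le2\eta S/T$. Hence $|\psi_i|\le2\cdot4^r\epsilon\le1/(8g)$, as (8) requires. In particular, $g\epsilon\le1/64$.

There is one phase for each triple $(i,l,j)$, in order of increasing $j$. It repeatedly presents $(e_i,4^je_l,y)$ with $y=\sum_{j'<j}4^{j-j'}\omega_{i,l,j'}$. At this point, $\psi_i$ has sign $\omega_{i,l,j}$ and magnitude at least $2\epsilon/3$. Every class other than the home class with that sign therefore costs at least $\epsilon$.

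Flip $\omega_{i,l,j}$ and compare the transcripts up to the end of its phase. The presented nodes do not change. The law of the feedback changes only when pair $i$ is predicted in a phase $(i',l,j')$ with $j'\le j$. In that case $\Delta=2\epsilon4^{j'-j}$.

By (F2) and the chain rule, home predictions contribute at most $32\epsilon^2\ell\cdot\frac{16}{15}\le35\eta$ to the KL divergence. One foreign prediction contributes at most $69g\epsilon^2$, summed over all $S$ possible flips. By (10), the divergence averaged over $\omega$ and over the flipped sign is at most
$$35\eta+552g\epsilon\eta\le44\eta.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{22\eta}<0.1$. A flip changes the Bayes class in its phase. So the learner misses the Bayes class on an expected fraction of at least $0.45$ of the $\ell S$ rounds. This proves (9), and $S\ge\min\{c,d\}\,d\log T/C$. ∎

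### C. Many Classes

The second adversary picks a node that favors one secret pair of classes, while the node itself says nothing about which pair that is. Hiding a good action in the learner's estimation error is the idea behind Jin's Gaussian lower bound [13], in which each action has its own feature vector. Here all classes share one node, the feedback is binary, and the means sum to one.

We hide the pair by Marton's transportation inequality [18]. It states that any law $\mu$ on $\{\pm1\}^b$ can be coupled with the uniform law $\mathsf U$ at expected Hamming distance at most $\sqrt{b\,\mathrm{KL}(\mu\|\mathsf U)/2}$. Under this coupling, $\omega\sim\mu$ and $z\sim\mathsf U$ satisfy
$$\mathbb E\,\omega^\top z/b\ge1-\sqrt{2\,\mathrm{KL}(\mu\|\mathsf U)/b}.\tag{11}$$

**Theorem 4 (Lower Bound for an Adaptive Sequence)** *Let $d\ge3$ and $T\ge(cd)^4$. There is a graph on which every learner has*
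$$\mathbb ER_T\ge\frac1C\sqrt{d\,\Gamma^*T/\log d}$$
*for some class probabilities and some adversary who sees the past predictions and feedback.*

*Proof.* Let $g=\lfloor d/2\rfloor$. Let $m$ be the largest even integer such that
$$2gm\le c,\qquad b:=\big\lceil64\sqrt{m\log(2m)}\,\big\rceil\le g.$$
If there is no such $m\ge20$, then $c\le20d$ or $d\le C$. In either case $\Gamma^*\le C\min\{c,d\}$, and Theorem 3 suffices.

Otherwise, put $h=\lfloor g/b\rfloor$ and $S=ghm/2$. We have $\min\{c/d,\,d^2/\log d\}/C\le m\le d^2$, and so
$$S\ge\frac{d^2}C\sqrt{\frac m{\log d}}\ge\frac{d\,\Gamma^*}{C\log d}.$$
It remains to prove (9). From $T\ge c^4$ we get $\ell\ge g^2m^3$, and hence $\epsilon\le1/(8gm^{3/2})$.

*The instance.* A point of $X\subset\mathbb R^{g+hb}$ consists of $e_i$ followed by $h$ blocks of length $b$. One block $l$ holds a vector $z\in\{\pm1\}^b$, and the other blocks are zero. For each *index* $a=(i,l,k)$, draw an independent uniform $\omega_a\in\{\pm1\}^b$. At a point with $z$ in block $l$, set
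$$\psi_{i',k}=\epsilon\,\omega_{(i',l,k)}^\top z/b.$$
The $m$ indices that share $(i,l)$ form a *cell*. The phases visit each cell $m/2$ times, in a fixed order.

For $a=(i,l,k)$, consider the rounds before phase $s$ in which block $l$ was shown and the pair $(i,k)$ was predicted. Let $\mu_{a,s}$ be the law on $\{\pm1\}^b$ proportional to the likelihood of their feedback, viewed as a function of $\omega_a$. In phase $s$, the adversary acts as follows.

1. It picks a *target* $J_s$ uniformly among the indices of the current cell that have not yet been targets. There are at least $m/2$ such *unused* indices.
2. It draws $z_s$ from the conditional law, given $\omega_{J_s}$, of the coupling (11) between $\mu_{J_s,s}$ and $\mathsf U$.
3. It presents the point given by the cell and $z_s$ for $\ell$ rounds.

Let $\mathcal H_s$ consist of the transcript before phase $s$, the earlier targets and their vectors. An unused $\omega_a$ affects the probability of $\mathcal H_s$ only through its own likelihood factor. So, given $\mathcal H_s$, the unused vectors are independent with laws $\mu_{a,s}$. Consequently,
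$$z_s\text{ is uniform and independent of }\big(\mathcal H_s,\ J_s,\ (\omega_a)_{a\ne J_s}\big).\tag{12}$$

*The other pairs are nearly tied.* Let $M_s$ be the maximum of $|\omega_a^\top z_s|/b$ over the indices $a\ne J_s$ of the current cell. A sum $\Sigma$ of $b$ independent uniform signs satisfies $\mathbb Ee^{\Sigma^2/(4b)}\le\sqrt2$. By (12) and Jensen's inequality, $\mathbb EM_s^2\le4\log(2m)/b$. The choice of $b$ then gives
$$\mathbb EM_s\le1/4,\qquad m\,\mathbb EM_s^2\le b.\tag{13}$$

*The target pair is favored.* Let $D_{a,s}=\mathrm{KL}(\mu_{a,s}\|\mathsf U)$, frozen at its current value once $a$ becomes a target. Put $\mathcal G_s=(\mathcal H_s,J_s,\omega_{J_s},z_s)$. For an index $a$ that is still unused after $J_s$ is drawn, $\mu_{a,s}=\mathbb E[\mu_{a,s+1}\mid\mathcal G_s]$. Hence
$$\mathbb E[D_{a,s+1}-D_{a,s}\mid\mathcal G_s]=\mathbb E[\mathrm{KL}(\mu_{a,s+1}\|\mu_{a,s})\mid\mathcal G_s]\ge0.$$
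The posteriors are product measures. Therefore $I_s=\sum_a\mathbb E[D_{a,s+1}-D_{a,s}]$ is the mutual information, given $\mathcal G_s$, between these unused vectors and the transcript of phase $s$.

Mutual information is at most the expected KL divergence to any reference law. We take the law of the phase with these vectors set to zero. By (F2), home predictions contribute at most $8m\epsilon^2\ell\,\mathbb EM_s^2\le8\eta b$ to $I_s$. Each foreign prediction contributes at most $16gm\epsilon^2$. Using (10) and $\epsilon\le1/(8gm^{3/2})$,
$$\sum_sI_s\le8\eta bS+128gm^2\epsilon\eta S\le24\eta bS.$$
The target is uniform among at least $m/2$ indices, and each cell is visited $m/2$ times. Since $\mathbb ED_{a,s}$ is nondecreasing in $s$ and starts at zero,
$$\sum_s\mathbb ED_{J_s,s}\le\frac2m\sum_s\ \sum_{a\text{ in the cell of }s}\mathbb ED_{a,S+1}=\sum_a\mathbb ED_{a,S+1}=\sum_sI_s.$$
Now (11) and Jensen's inequality give
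$$\frac1S\sum_s\mathbb E\,\omega_{J_s}^\top z_s/b\ge1-\sqrt{48\eta}\ge0.85.\tag{14}$$

*The target pair is rarely predicted.* Let $n_s$ count its predictions in phase $s$. Consider an auxiliary run of this phase with the same $z_s$, in which the feedback uses a fresh draw from $\mu_{J_s,s}$ in place of $\omega_{J_s}$. Given $\mathcal H_s$, the target, $z_s$ and the modified family of vectors are mutually independent. So the auxiliary transcript is independent of $J_s$ given $\mathcal H_s$, and $\mathbb En_s\le2\ell/m$ in that run.

The feedback laws of the two runs differ only when the target pair is predicted, and then $|\Delta|\le2\epsilon$. Compare the joint laws of all hidden variables and the transcript. By (F2), the KL divergence of the auxiliary run from the true run is at most $32m\epsilon^2\cdot2\ell/m=64\eta$. Pinsker's inequality gives, in the true run,
$$\mathbb En_s/\ell\le2/m+\sqrt{32\eta}\le0.22.\tag{15}$$

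*The regret.* Measure class probabilities relative to the home baseline $\frac1{4m}+\frac1{4gm}$. The better class of the target pair is at least $\epsilon\,\omega_{J_s}^\top z_s/b$ above it. Every class outside that pair is at most $\epsilon M_s$ above it. Since $\omega_{J_s}^\top z_s/b\le1$, the regret of phase $s$ is at least
$$\epsilon\ell\big(\omega_{J_s}^\top z_s/b-M_s-n_s/\ell\big).$$
By (13)–(15), $\mathbb ER_T\ge(0.85-0.25-0.22)\,\epsilon\ell S$, which proves (9). ∎

The intercept is not essential to these lower bounds. Add one coordinate, and add to $X$ the corresponding basis vector, which is never presented. Then each function $2p_k-1$ extends to a function with zero sum. The instances thus take the exact form $p_k=(1+u_k^\top m_v)/2$ of [12] on the presented nodes, at the cost of one more eigenvector.

### D. The Minimax Rate

For a graph, take the smallest expected regret that a learner can guarantee against all models with $V_0=V$ and all adversaries. Let $\mathcal R(c,d,T)$ be the supremum of this value over connected graphs.

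**Corollary 1 (Minimax Regret)** *For $c\ge2$, $d\ge3$ and $T\ge(cd)^4$,*
$$\frac1{C\sqrt{\log d}}\ \le\ \frac{\mathcal R(c,d,T)}{\min\{c^{1/2}d^{1/2},\,c^{1/4}d^{3/4},\,d^{3/2}\}\sqrt T}\ \le\ C\log T.$$
*If also $c\le d$, then $\mathcal R(c,d,T)=\Theta(\sqrt{cdT\log T})$.*

*Proof.* The denominator equals $\sqrt{d\Gamma^*T}$. Take $\rho=\sqrt d$ and $\delta=1/T$, so that $\Lambda\le C\log T$. Since $cd^{3/2}\log T\le C\sqrt T$, the additive term in Theorem 2 is at most $C\sqrt{dT}\log T$. The first claim now follows from Theorems 2 and 4, and the second from Theorems 1 and 3. ∎

## V. CONCLUSIONS

We have shown (i) that the $O(cd\sqrt T\log T)$ bound of [12] can be lowered to $O(\sqrt{cdT\log T})$ in polynomial time; (ii) that for long horizons this is optimal up to a constant when $c\le d$; and (iii) that with more classes the minimax regret grows like $c^{1/4}$ until $c=d^3$ and then stops growing, up to logarithmic factors.

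Our lower bounds are stated for $T\ge(cd)^4$, and shorter horizons may have other rates. The graph in Theorem 4 has size exponential in the block length $b$, so smaller graphs may be easier. Finally, we have not given a polynomial-time algorithm that attains the optimal rate for $d\ll c\ll d^3$.
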